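# A FOUR-THIRDS LAW FOR DOUBLY STOCHASTIC OPTIMIZATION OF THE NONCONVEX LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the nonconvex lasso in dimension $p$ when each training example may be used on only $k$ coordinates, or compressed to $k$ bits. We show that the number of features that must be processed to reach an $\epsilon$-stationary point is $(p/\epsilon^2)\min\{1/\epsilon,(p/k)^{1/3}\}$, up to a logarithm and a factor subpolynomial in the minimum. With $B=p/k$ blocks and high accuracy, stationarity therefore takes about $B^{4/3}/\epsilon^2$ examples. The convex lasso takes $B/\epsilon^2$, and estimating the whole objective takes $B^2/\epsilon^2$. The upper bound combines a coarse global surrogate with a variance-reduced exchange method. The lower bound holds for every one-pass algorithm, whatever its surrogates, block selection rule and computing power. Thus small blocks, which cost nothing in the convex case, cost a polynomial factor once the objective is an indefinite quadratic.

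***Index Terms***— Non-convex optimization, doubly stochastic methods, lower bounds, limited attribute observation, lasso

## 1. INTRODUCTION

Doubly stochastic methods address large learning problems by sampling both training examples and coordinates. Let $\boldsymbol\theta=(\mathbf a,y)$ be an example with features $\mathbf a\in\mathbb R^p$ and label $y$. We study the nonconvex lasso

$$\min_{\|\mathbf x\|_1\le1}V(\mathbf x):=F(\mathbf x)+\lambda\|\mathbf x\|_1,\qquad F(\mathbf x):=\mathbb E\big[(\mathbf a^T\mathbf x-y)^2\big]-c\|\mathbf x\|_2^2. \tag{1}$$

This objective arises in regression with noisy covariates [2]. It is also the test problem of Mokhtari, Koppel, Scutari and Ribeiro [1], restricted here to a ball so that it is bounded below. A feasible $\mathbf x$ is *$\epsilon$-stationary* if, for some $\boldsymbol\zeta\in\partial\|\mathbf x\|_1$ and $\Lambda\ge0$,

$$\|\nabla F(\mathbf x)+(\lambda+\Lambda)\boldsymbol\zeta\|_\infty\le\epsilon,\qquad \Lambda(1-\|\mathbf x\|_1)=0. \tag{2}$$

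The method of [1] spends each sampled example on one block of $k$ coordinates, and its cost is measured in features processed. Its guarantee is asymptotic, and its experiments are read as favoring less information per step. We ask how many features the best possible method needs, and how this depends on $B:=p/k$.

Three issues interact: (a) each example is observed only in part; (b) the objective is nonconvex; and (c) any stationary point, even a saddle, is an acceptable answer.

Issue (a) alone is well understood. For $c=0$, two features per example give excess risk $\epsilon$ after $\tilde O(p/\epsilon^2)$ features in total, the same as with whole examples [3, 4]. Comparable results hold for compressed gradients [5]. For Issue (b), variance reduction [6, 7] suggests a cost of $\tilde O(p/\epsilon^3)$, while estimating all second moments costs $\tilde O(pB/\epsilon^2)$.

Existing lower bounds do not decide where the truth lies. Those for nonconvex stochastic optimization [8] use non-quadratic black-box functions, and their versions for restricted observations lose a factor linear in the compression ratio [9, 10]. Finding a planted pair of correlated features has cost quadratic in $p$ [11, 12], but Issue (c) allows an algorithm to ignore such a pair. The hardness of stationary points of quadratic programs [13] concerns computation, not data.

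In this paper we determine the optimal number of features $N^*(p,k,\epsilon)$. With $\rho:=\min\{1/\epsilon,\,B^{1/3}\}$, we prove

$$\frac{p\,\rho}{C\epsilon^2}\,e^{-C\sqrt{\log\rho}}\ \le\ N^*(p,k,\epsilon)\ \le\ \frac{C\,p\,\rho}{\epsilon^2}\log\frac p\epsilon. \tag{3}$$

Throughout, $C$ denotes an absolute constant that may change between occurrences. For bounded $k$ and small $\epsilon$, the cost is $p^{4/3}/\epsilon^2$, which is superlinear in the dimension. We first describe the model and an algorithm (Section 2) and establish the upper bound (Section 3). We then give the lower bound, which is the main contribution (Section 4), and close with remarks (Section 5). All proofs are in the Appendix.

## 2. ALGORITHM DEVELOPMENT

We take $p\ge3$, $2\le k\le p$ and $\epsilon\le1/100$, and impose the following conditions.

**Assumption 1.** *The constants $c,\lambda\in[0,1]$ are known. The examples are i.i.d., with $\|\mathbf a\|_\infty\le1$ and $\mathbb E\,e^{y^2/4}\le2$.*

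**Assumption 2.** *Each example is observed once. Based on the past, the algorithm chooses an integer cost $s\in[1,k]$ and one of the following observations.*

*(a) Block query: it chooses a set $S$ of $s$ coordinates and a feasible $\mathbf x$, and receives $\mathbf a_S$ and the residual $\mathbf a^T\mathbf x-y$.*

*(b) Message: it chooses a randomized map into $\{0,1\}^s$ and receives the image of $(\mathbf a,y)$.*

A block query determines the entire sample loss as a function of $\mathbf x_S$, with the other coordinates held fixed. It therefore supplies block gradients and any surrogate built from that function, and its cost is the feature count of [1]. Messages cover quantized gradients, sketches and gradient differences stored in finite precision.

We define $N^*(p,k,\epsilon)$ as the least total cost within which some randomized algorithm returns an $\epsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumption 1.

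### 2.1. Doubly stochastic exchange method

Our algorithm uses only block queries at $\mathbf x=\mathbf 0$, so it reads $k$ features and the label. Write $\boldsymbol\Sigma=\mathbb E[\mathbf a\mathbf a^T]$ and $\boldsymbol\beta=\mathbb E[y\mathbf a]$, so that $\nabla F(\mathbf x)=2(\boldsymbol\Sigma\mathbf x-\boldsymbol\beta-c\mathbf x)$. Split the coordinates into at most $4B$ groups of size at most $\lfloor k/2\rfloor$.

A *probe* of a vector $\mathbf v$ uses one fresh example per group. It draws $i$ with probability $|v_i|/\|\mathbf v\|_1$ and reads $a_i$ together with the group. For each $j$ in the group it records $\|\mathbf v\|_1\operatorname{sign}(v_i)a_ia_j$ (zero if $\mathbf v=\mathbf 0$) and $ya_j$. This gives unbiased estimates of $\boldsymbol\Sigma\mathbf v$ and $\boldsymbol\beta$.

We represent $\mathbf x=\sum_{\mathbf v}z_{\mathbf v}\mathbf v$ by a probability vector $\mathbf z$ on the *atoms* $\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_p$. Define

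$$U(\mathbf z):=F(\mathbf x)+\lambda\sum_{\mathbf v}z_{\mathbf v}\|\mathbf v\|_1,\qquad r_{\mathbf v}:=\nabla F(\mathbf x)^T\mathbf v+\lambda\|\mathbf v\|_1. \tag{4}$$

Then $U(\mathbf z)\ge V(\mathbf x)$, and every feasible $\mathbf x$ has a representation attaining equality. We call $r_{\mathbf v}$ the *price* of $\mathbf v$. Set $\ell=\log(p/\epsilon)$, $\gamma=\epsilon/32$, $n_1=\lceil C\ell/\epsilon^2\rceil$ and $n_2=\lceil C\ell/\epsilon\rceil$.

**Algorithm 1** Doubly stochastic exchange

1. **Require:** weights $\mathbf z^0$ and a bound $\Delta\ge U(\mathbf z^0)-\min V$.
2. **for** $t=0,1,\dots,\lceil256\Delta/\epsilon^2\rceil$ **do**
3. If $\lceil1/\epsilon\rceil$ divides $t$, average $n_1$ probes to obtain an estimate $\mathbf d^t$ of $\boldsymbol\Sigma\mathbf x^t-\boldsymbol\beta$.
4. Otherwise, average $n_2$ probes to estimate $\boldsymbol\Sigma(\mathbf x^t-\mathbf x^{t-1})$, and add the result to $\mathbf d^{t-1}$ to obtain $\mathbf d^t$.
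5. Compute $\hat r_{\mathbf v}=2(\mathbf d^t-c\mathbf x^t)^T\mathbf v+\lambda\|\mathbf v\|_1$ and a minimizing atom $\mathbf v^*$.
6. Let $\mathcal W=\{\mathbf v:\hat r_{\mathbf v}\ge\hat r_{\mathbf v^*}+\epsilon/2\}$.
7. If $\mathcal W$ has weight above $\gamma$, move weight $\gamma$ from $\mathcal W$ to $\mathbf v^*$.
8. Otherwise, move all of its weight to $\mathbf v^*$ and **return** the resulting point.
9. **end for**

Steps 3 and 4 form the recursive estimator of [6, 7]. Steps 7 and 8 are pairwise conditional gradient moves.

The starting point matters. If $\rho=1/\epsilon$, we start at $\mathbf 0$. Otherwise we read all pairs of groups, estimate $\boldsymbol\Sigma$ and $\boldsymbol\beta$ to the coarse accuracy $\delta=\epsilon\rho$, and start at a global minimizer of the resulting surrogate of $V$. Balancing a coarse global search against local descent goes back to Aldous [14] and Vavasis [15].

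## 3. CONVERGENCE ANALYSIS

We first show that accurate gradients suffice for termination.

**Lemma 1.** *If $\|2(\mathbf d^t-c\mathbf x^t)-\nabla F(\mathbf x^t)\|_\infty\le\epsilon/8$ at every iteration, then Algorithm 1 returns an $\epsilon$-stationary point.*

The next lemma gives the cost of maintaining this accuracy.

**Lemma 2.** *If $\Delta\le C$, the condition of Lemma 1 holds with probability at least $0.9$. Algorithm 1 uses at most $C\ell\epsilon^{-2}(1+\Delta/\epsilon)$ probes.*

The warm start gives $\Delta=O(\delta)$ using $O(B^2\ell/\delta^2)$ examples. By Lemma 2, the descent then uses $O(B\ell\delta/\epsilon^3)$ examples. The two costs agree at $\delta=\epsilon B^{1/3}$.

**Theorem 1.** *Under Assumptions 1 and 2, an $\epsilon$-stationary point can be found with probability at least $2/3$ from $CB\rho\ell/\epsilon^2$ examples, and hence from $Cp\rho\ell/\epsilon^2$ features. If $c=0$, the same holds with $\rho$ replaced by $1$.*

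The statement for $c=0$ is essentially that of [4]. We include it to compare the two cases under the same criterion (2).

## 4. LOWER BOUND ANALYSIS

We begin with the idea. We hide a chain of $T$ coordinates, called keys, each of which costs about $p/\epsilon^2$ to find once its predecessor is known. The objective must fall by about $T\epsilon$ along the chain, which calls for hidden correlations of size $T\epsilon$. Exhaustive search finds one such correlation at cost $p^2/(kT^2\epsilon^2)$. This equals the cost of following the chain when $T=B^{1/3}$.

Two difficulties remain. A plain chain has $T$ large correlations, which makes a shortcut too easy to find. We therefore nest short chains, so that large correlations are rare. We must also remove all spurious saddles. We do so by giving the chains both forward and backward links, as in end-of-line constructions [16].

### 4.1. The hard instance

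Fix integers $m\ge2$ and $L\ge1$, and let $T=m^L$ and $Z=m2^L$. We write $X\lesssim Y$ for $X\le Z^CY$. We assume

$$T\ge32,\qquad TZ^{C_0}\le\rho, \tag{5}$$

where the absolute constant $C_0$ is chosen last and is sufficiently large.

*Layout.* The coordinates are partitioned into *sectors*, indexed by the nodes of a binary tree with depths $0,\dots,L$. Each internal sector has a forward child and a backward child. A sector of depth $j<L$ consists of $m^j$ *tracks*. A track consists of one *hub* coordinate and $m+1$ disjoint *classes* of coordinates, numbered $0,\dots,m$. A sector of depth $L$ contains $m^L$ *keys*.

Consider consecutive classes $t,t+1$ of any track. We assign the link $t\to t+1$ to a track or key of the forward child sector, and the link $t+1\to t$ to one of the backward child sector. These assignments are bijective. Thus every key, and every track other than the root, is the *carrier* of one link, with a *source* class and a *target* class.

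*Hidden coordinates.* A class of depth $j$ is the union of two disjoint *homes* of size
$$N_j=\lfloor p/(16Lm(2m)^j)\rfloor .$$
The only exception is class $0$ of the root, whose homes are singletons. Each class has a hidden coordinate $u$ in its first home and a hidden coordinate $w$ in its second.

By (5), classes and hubs use at most $p/2$ coordinates. The rest are divided evenly among the sectors of depth $L$. Keys are also hidden, and the home of a key is its whole sector. All hidden positions are independent and uniform in their homes. Coordinates that are neither hidden nor hubs are *decoys*. Class $m$ of the root is the *final class*.

*Edges.* Let $S_j=(10^{10}m)^{L-j}$. We join hidden coordinates by edges $e$ with weights $\omega_e$.

- In each class of depth $j$, join $u$ to $w$ with weight $2000S_j$.
- For each carrier track, join both hidden coordinates of its source to the $u$ of its class $0$. Join both hidden coordinates of its class $m$ to the $u$ of its target. These four edges have weight $10^3$.
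- Join each key to both hidden coordinates of its source with weight $10^5$, and to the $u$ of its target with weight $10^3$.

Every vertex has degree at most $7$.

*Objective.* Let $\alpha_0=0$ and $\alpha_t=1+(t-1)/m$ for $1\le t\le m$. In the spirit of Motzkin and Straus [17], define

$$b_t=\tfrac14-\tfrac12\alpha_t,\qquad A_{tt'}=\begin{cases}\alpha_t+\alpha_{t'},&|t-t'|\le1,\\-300,&\text{otherwise.}\end{cases}$$

For $\boldsymbol\xi\in\mathbb R^p$, the *mass* of a set $K$ is $\xi(K)=\sum_{i\in K}\xi_i$. Let $\boldsymbol\mu$ denote the vector of class masses of a track, and let $j$ denote its depth. Set

$$\Phi_0(\boldsymbol\xi)=\sum_{\text{tracks}}S_j\Big[\mathbf b^T\boldsymbol\mu+\tfrac12\boldsymbol\mu^T(\mathbf A-1000\mathbf I)\boldsymbol\mu-\tfrac12\big(\xi(\text{track})-1000\,\xi(\text{source})\big)^2\Big]+\sum_{e=\{i,i'\}}\omega_e\xi_i\xi_{i'}. \tag{6}$$

The last term in brackets is omitted for the root. With $R=2^{L+2}$ and $D=10^6S_0R$, let

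$$\Phi(\boldsymbol\xi)=\Phi_0(\boldsymbol\xi)-\frac D2\sum_{\text{sectors }K}(\xi(K)-1)^2 .$$

Up to an additive constant, the instance is

$$F(\mathbf x)=-\frac\epsilon R\,\Phi(R\mathbf x)-\lambda\sum_ix_i,\qquad\lambda=\epsilon DR. \tag{7}$$

The following lemma shows that there are no stationary points before the end of the chain.

**Lemma 3.** *Suppose the keys occupy distinct positions. Then every $\epsilon$-stationary point of (7) is nonzero on the final class and vanishes on the decoys of that class.*

We next check that (7) is a nonconvex lasso.

**Lemma 4.** *Under (5), the function (7) has the form (1), with $c=1/2$ and data satisfying Assumption 1. With probability $1/2$, the example comes from a law that does not depend on the hidden positions. Otherwise $y\sim\mathcal N(0,1)$ is independent of $\mathbf a\in\{\pm1\}^p$, and $\mathbf a$ has density $1+f$ with respect to the uniform law, where*

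$$f(\mathbf a)=-\sum_{e=\{i,i'\}}q_ea_ia_{i'},\qquad q_e=\epsilon R\,\omega_e,\qquad\sum_eq_e\le\tfrac12 .$$

### 4.2. The cost of locating the final class

Fix an observation, and apply it to a uniform $\mathbf a\in\{\pm1\}^p$ with an independent $y\sim\mathcal N(0,1)$. Call its output $o$. For $i\ne j$, define
$$I(i,j)=\mathbb E\big[\mathbb E[a_ia_j\mid o]^2\big].$$

**Lemma 5.** *Every observation of cost $s$ satisfies*

$$\sum_{j:\,j\ne i}I(i,j)\le Cs\quad\text{for each }i,\qquad\sum_{i\ne j}I(i,j)\le Cks. \tag{8}$$

The first inequality limits the speed at which the chain can be followed. The second limits the search for shortcuts. The next lemma combines them.

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Under (5), an algorithm of total cost at most $pT/(4Z^{C_1}\epsilon^2)$ names a hidden coordinate of the final class with probability at most $0.3$.*

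Lemmas 3–6 yield the main result.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$N^*(p,k,\epsilon)\ \ge\ \frac{p\,\rho}{C\epsilon^2}\,e^{-C\sqrt{\log\rho}},\qquad\rho=\min\{1/\epsilon,(p/k)^{1/3}\}.$$

*Moreover, cost $p/(C\epsilon^2)$ is necessary even when $c=0$.*

Theorems 1 and 2 give (3). For $\epsilon\le B^{-1/3}$, dividing the coordinates into $B$ blocks multiplies the number of features needed by about $B^{1/3}$. For $c=0$ it has no effect beyond logarithms.

## 5. CONCLUSIONS

We determined the polynomial dependence of the cost of the nonconvex lasso on the dimension, the block size and the accuracy. No choice of surrogate, averaging scheme or coordinate rule removes the price of small blocks in the worst case.

Three limitations remain. The bounds in (3) differ by a logarithm and a factor $e^{C\sqrt{\log\rho}}$. Examples are not revisited. Finally, we count features and not arithmetic. The algorithm runs in polynomial time when $\epsilon\ge B^{-1/3}$, but for smaller $\epsilon$ its warm start solves a nonconvex quadratic program globally. We do not know whether the exponent $4/3$ is attainable in polynomial time.

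## APPENDIX

### A. Proof of Lemma 1

The entries of $\nabla^2F$ lie in $[-2,2]$. Moving weight at most $\gamma$ changes $\mathbf x$ by at most $2\gamma$ in $\ell_1$ norm, and each price by at most $4\gamma=\epsilon/8$.

Atoms in $\mathcal W$ have price at least $r_{\mathbf v^*}+\epsilon/4$. Hence Step 7 lowers $U$ by at least $\gamma\epsilon/4-4\gamma^2=\epsilon^2/256$, and Step 8 is reached within the loop. Just before Step 8, every atom outside $\mathcal W$ has price within $3\epsilon/4$ of the minimum. Afterwards, every weighted atom has price within $\epsilon$ of the minimum.

At the returned point, let $\Lambda=-\min_{\mathbf v}r_{\mathbf v}$. This is nonnegative because $r_{\mathbf 0}=0$. We have $|\nabla_jF|\le\lambda+\Lambda$ for all $j$, and
$$0\le\operatorname{sign}(x_j)\nabla_jF+\lambda+\Lambda\le\epsilon\quad\text{whenever }x_j\ne0.$$
This gives (2) when $\|\mathbf x\|_1=1$. If $\|\mathbf x\|_1<1$, then $\mathbf 0$ or two opposite atoms carry weight. Some weighted atom then has nonnegative price, so $\Lambda\le\epsilon$, and (2) holds with multiplier zero. ∎

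### B. Proof of Lemma 2

Each coordinate of $\mathbf d^t-(\boldsymbol\Sigma\mathbf x^t-\boldsymbol\beta)$ is a sum of conditionally sub-Gaussian martingale differences, accumulated since the last execution of Step 3. Their total variance parameter is at most $C/n_1+C\lceil1/\epsilon\rceil\gamma^2/n_2$. If the constant in $n_1,n_2$ is large enough, a union bound over the $p$ coordinates and $O(\epsilon^{-2})$ iterations proves the first claim.

A run of $t$ iterations uses at most $(1+\epsilon t)n_1+tn_2$ probes, which proves the second. ∎

### C. Proof of Theorem 1

A probe uses at most $4B$ examples. Since $\mathbb E|y|\le2$, we have $V(\mathbf 0)-\min V\le5$. Lemmas 1 and 2 therefore settle the case $\rho=1/\epsilon$.

Otherwise let $\delta=\epsilon B^{1/3}<1$. Read each pair of groups on $\lceil C\ell/\delta^2\rceil$ examples, for a total of $O(B^{4/3}\ell/\epsilon^2)$. With probability $0.9$, all entries of $\boldsymbol\Sigma$ and $\boldsymbol\beta$ are estimated within $\delta$. The surrogate then differs from $V-\mathbb Ey^2$ by at most $3\delta$ on the ball. Apply Lemmas 1 and 2 with $\Delta=6\delta$.

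If $c=0$, then $U$ is convex. Estimate $\boldsymbol\beta$ within $\epsilon$ using $O(\ell/\epsilon^2)$ probes, and substitute the estimate into $U$. One probe now gives an unbiased gradient that is bounded in sup norm by a constant.

On a simplex with $2p+1$ vertices, $t$ steps of entropic stochastic mirror descent with such gradients have expected error $O(\sqrt{\log(p)/t})$ [18]. Take $t=\lceil\ell/\epsilon^2\rceil$. By Markov's inequality we obtain a starting point with $\Delta=C\epsilon$ with probability $0.9$. Lemmas 1 and 2 finish the proof. ∎

### D. Proof of Lemma 3

Let $\mathbf x$ be $\epsilon$-stationary and put $\boldsymbol\xi=R\mathbf x$. Call $g_i=\partial_i\Phi_0(\boldsymbol\xi)$ the *payoff* of coordinate $i$.

**Step 1: sector masses.** The Hessian entries and linear coefficients of $\Phi_0$ are at most $10^4S_0$ in magnitude. Hence $|g_i|\le D/10-1$. Dividing (2) by $\epsilon$ and rescaling $\Lambda$ gives
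$$|-\partial_i\Phi-DR+(DR+\Lambda)\zeta_i|\le1 .$$
If $\xi_i<0$, this forces $|\partial_i\Phi|\ge2DR-1$. That is impossible, since $|\partial_i\Phi|\le D/10-1+D(R+1)$. Thus $\boldsymbol\xi\ge0$. Moreover, $\partial_i\Phi\le\Lambda+1$ for all $i$, and $\partial_i\Phi\ge\Lambda-1$ when $\xi_i>0$.

For $i$ in sector $K$ we have $\partial_i\Phi=g_i-D(\xi(K)-1)$. The lower bound gives $\xi(K)\le1.1$ for every sector. So $\|\boldsymbol\xi\|_1<R$ and $\Lambda=0$. The upper bound then gives $\xi(K)\ge0.9$. We also obtain the following rule:

$$\text{a coordinate with positive mass has payoff within 2 of the largest payoff in its sector.} \tag{9}$$

**Step 2: inequalities within a track.** Call a class *clean* if its decoys have no mass. The part of $g_i$ that does not come from edges is constant on each class, and edge contributions are nonnegative. By (9),

$$\text{a class is clean whenever edges contribute more than 2 to the payoff of its }u. \tag{10}$$

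Consider a track of depth $j$. Let $\boldsymbol\pi=\mathbf b+\mathbf A\boldsymbol\mu$, and note that $\pi_t\le\frac14+4(1.1)=4.65$. Define the offset $\phi=1000\,\xi(\text{source})-\xi(\text{track})$, with $\phi=0$ for the root. The hub has payoff $S_j\phi$. A coordinate $i$ of class $t$ has payoff
$$g_i=S_j(\phi+\pi_t-1000\mu_t+2000\,\xi_{\bar i})+\mathrm{rem}_i .$$
Here $\xi_{\bar i}$ is the mass of the other hidden coordinate of the class if $i$ is hidden, and zero otherwise.

The remainder comes from at most two tracks with source $t$ and from edges of weight at most $10^5$. Therefore $|\mathrm{rem}_i|\le3\cdot10^6S_{j+1}$, and $(|\mathrm{rem}_i|+2)/S_j\le\eta:=1/(1000m)$.

Write the largest payoff in the sector as $S_j(\phi+\nu)$. Then:

1. $\nu\ge0$, and $\nu\le\eta$ if the hub has mass.
2. If $\mu_t>0$, then $\pi_t\ge\nu-\eta$.
3. If class $t$ is clean, then $\pi_t\le\nu+\eta$.
4. If class $t$ is not clean, then $\mu_t\le1/200$.

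Fact 1 follows from the hub's payoff and (9). For Fact 2, average (9) over the class with weights $\xi_i/\mu_t$ and use $4\xi_u\xi_w\le\mu_t^2$. For Fact 3, use $\max(\xi_u,\xi_w)\ge\mu_t/2$. For Fact 4, apply (9) to a decoy with mass, which gives $1000\mu_t\le\pi_t-\nu+\eta\le5$.

**Step 3: the induction claim.** Call a class *leading* if it is clean, has mass at least $1/50$, and all other classes in its sector have mass at most $1/200$. A carrier is *called* if its source is leading. The root is always called.

We claim that a called key has mass at least $0.9$, and that class $m$ of a called track is clean with mass at least $0.9$. By (10), this implies that the target of a called carrier is clean. For the root, the claim proves the lemma. We argue by induction from depth $L$ up to depth $0$.

A called key has payoff at least $10^5/50=2000$. Every other key of its sector has a different source, and so has payoff at most $10^5/200+1100=1600$. Decoys have payoff zero. By (9), the called key holds all the mass of its sector.

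Now take a called track. Any other track in its sector has offset smaller by at least $1000(\frac1{50}-\frac1{200})-1.1=13.9$. By Fact 1 for the called track, that other track has $\nu\ge13.9$. By Facts 1 and 2 it has no mass. So the called track holds all the mass of the sector. Its class $0$ is clean, by (10) or, for the root, because that class has no decoys.

**Step 4: the mass is localized.** Let $t$ be a heaviest class of the called track. We show that $\mu_t\ge1/50$.

If some class $t'\ge1$ has mass, Facts 1 and 2 give $-\eta\le\pi_{t'}\le-\frac14+12\mu_t$, which suffices. Otherwise $\pi_0=\frac14$, and Fact 3 gives $\nu>\eta$. The hub is then empty and $\mu_0\ge0.9$.

By Fact 4, class $t$ is clean, so $|\pi_t-\nu|\le\eta$. If $|t'-t|\ge2$, then $\pi_{t'}\le4.65-300/50<-1$, and Fact 2 gives $\mu_{t'}=0$.

Let $M=\sum_{t'}\mu_{t'}$, and treat nonexistent classes as having zero mass. The definition of $\mathbf A$ gives $\pi_t\ge\frac14+\alpha_t(M-\frac12)$. Whenever class $t\pm1$ exists, it also gives

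$$\pi_{t\pm1}-\pi_t=(\alpha_{t\pm1}-\alpha_t)\big(M-\tfrac12\big)-(300+\alpha_{t-1}+\alpha_{t+1})\,\mu_{t\mp1}. \tag{11}$$

**Step 5: the mass is at the end.** If the hub is empty, then $M\ge0.9$, and we set $d=1$. If the hub has mass, then $\pi_t\le2\eta$. Since $\alpha_t\le2$, this forces $t\ge1$ and $M-\frac12\le-0.1$, and we set $d=-1$. In both cases $d(M-\frac12)\ge0.1$.

Consecutive values of $\alpha$ increase by at least $1/m$. If class $t-d$ exists, (11) gives $\pi_{t-d}\le\pi_t-0.1/m<\nu-\eta$. By Fact 2, $\mu_{t-d}=0$.

Suppose class $t+d$ exists. Then (11) gives $\pi_{t+d}\ge\pi_t+0.1/m>\nu+\eta$. By Facts 3 and 4, this class is not clean and has mass at most $1/200$. Hence class $t$ is leading, and the carrier of $t\to t+d$ is called. By induction its target is clean, a contradiction.

So class $t+d$ does not exist. Since $d=-1$ requires $t\ge1$, we must have $d=1$ and $t=m$. Then $\mu_m=M\ge0.9$. ∎

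### E. Proof of Lemma 4

The matrix $1000\mathbf I-\mathbf A-300\,\mathbf 1\mathbf 1^T$ equals $1000\mathbf I$ minus a symmetric tridiagonal matrix with entries in $[0,304]$. Hence $1000\mathbf I-\mathbf A\succeq\mathbf I$. Its square root $\mathbf Q$ has entries at most $\sqrt{1000}$ in magnitude, and $\|\mathbf Q^{-1}\mathbf b\|_2\le\sqrt{m+1}$.

Up to constants, the first two terms in the bracket of (6) equal $-\frac12\|\mathbf Q\boldsymbol\mu-\mathbf Q^{-1}\mathbf b\|_2^2$. Likewise, $\frac D2(\xi(K)-1)^2-DR\,\xi(K)$ equals $\frac D2(\xi(K)-1-R)^2$. Normalizing each square, we obtain

$$F(\mathbf x)=\text{const}+\sum_lW_l(\mathbf a_l^T\mathbf x-y_l)^2-\sum_{e=\{i,i'\}}q_ex_ix_{i'},$$

where $W_l\ge0$, $\|\mathbf a_l\|_\infty\le1$ and $|y_l|\le1$. None of these depends on the hidden positions.

There are $(2m)^j$ tracks of depth $j$, and $(2m)^jS_j\le S_0\lesssim T$. It follows that $\sum_lW_l$, $\sum_eq_e$ and $\lambda$ are all $\lesssim\epsilon T$. By (5), each is at most $1/2$.

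Draw $(\mathbf a_l,y_l)$ with probability $W_l$, and $(\mathbf 0,0)$ with probability $\frac12-\sum_lW_l$. With the remaining probability $\frac12$, draw from the second law in the lemma. This last part contributes $\frac12+\frac12\|\mathbf x\|_2^2-\sum_eq_ex_ix_{i'}$ to the risk. Taking $c=1/2$ gives $F$. ∎

### F. Proof of Lemma 5

*Messages.* We use the standard level inequalities. By hypercontractivity [19, Ch. 9], a polynomial $Q$ of degree $d$ in uniform signs satisfies $\|Q\|_r\le(r-1)^{d/2}\|Q\|_2$ for $r\ge2$.

Let the output $o$ have probability $P_o$, and set $r=2+\log(1/P_o)$. The conditional density $h$ of $\mathbf a$ given $o$ has mean one and is at most $1/P_o$. Thus $\|h\|_{r/(r-1)}\le P_o^{-1/r}\le e$.

For $Q=\sum_{i<j}\mathbb E[a_ia_j\mid o]\,a_ia_j$, Hölder's inequality gives $\|Q\|_2^2=\mathbb E[hQ]\le e(r-1)\|Q\|_2$. Hence $\|Q\|_2^2\le e^2r^2$. If the sum is restricted to pairs containing a fixed $i$, then $|Q|$ is the modulus of a linear form, and the bound becomes $e^2r$.

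Finally, $\mathbb P(\log(1/P_o)>s\log2+u)\le e^{-u}$, so $\mathbb Er^2\le Cs^2$. Averaging over $o$ proves (8).

*Block queries.* Given $\mathbf a$, the residual has law $\mathcal N(\mathbf a^T\mathbf x,1)$. We simulate it from a few features by Poisson rejection, a device used in [20].

A *coin* equals $\operatorname{sign}(x_j)a_j$ with probability $|x_j|$ for each $j$, and is a fair sign with the remaining probability. Its mean is $\mathbf a^T\mathbf x$. Propose $r$ with density proportional to $e^{-r^2/2+|r|}$. Toss a Poisson number of coins with mean $2|r|$, and accept if all equal $\operatorname{sign}(r)$. Otherwise repeat.

Given $r$, the acceptance probability is $e^{-|r|+r\mathbf a^T\mathbf x}$, so the accepted value has the required law. Each round succeeds with probability bounded below by a constant, and its number of coins has bounded second moment. Hence the set $S'\supseteq S$ of all features read satisfies $\mathbb E|S'|^2\le Cs^2$.

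Given the full record of the simulation, the unread features remain independent and uniform. By Jensen's inequality, $I(i,j)\le\mathbb P(i,j\in S')$. Summing proves (8). ∎

### G. Proof of Lemma 6

The algorithm can itself simulate examples from the first law of Lemma 4. We may therefore assume that all its examples come from the second law. By fixing its seed, we may also assume that it is deterministic.

**Step 1: a divergence bound.** This step is a chi-square computation of the kind used in [21]. Let $|f_0|,|f_1|\le\frac12$, and apply one observation to the densities $1+f_0$ and $1+f_1$. Relative to the output law under uniform $\mathbf a$, the two outputs have densities $1+\mathbb E[f_0\mid o]$ and $1+\mathbb E[f_1\mid o]$. Bounding KL by $\chi^2$ gives

$$\mathrm{KL}\le2\,\mathbb E\big[\mathbb E[f_0-f_1\mid o]^2\big]. \tag{12}$$

For a set $P$ of hidden coordinates, let $f_P$ be the average of $f$ over the positions of all the others. Let $P\subseteq P'$, and fix the positions in $P$. Then $f_{P'}-f_P$ is a sum of terms, one for each edge meeting $P'\setminus P$.

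As functions of the remaining positions, these terms are centered, and terms of vertex-disjoint edges are independent. Each edge meets at most $13$ edges, including itself. By (12) and Jensen's inequality, the divergence of the output under $1+f_P$ from the output under $1+f_{P'}$ satisfies

$$\mathbb E\,\mathrm{KL}\le26\sum_{e\text{ meeting }P'\setminus P}q_e^2\,\mathbb E\,I(e). \tag{13}$$

The expectations in (13) are over the positions outside $P$.

**Step 2: times.** Give class $t$ of the root the time $tm^{L-1}$. If a track has source time $\tau$ and target time $\tau'$, give its class $t$ the time $\tau+(\tau'-\tau)t/m$. Hidden coordinates inherit the time of their class. The source and target of a key have consecutive integer times, and the key receives the larger one.

Each sector of depth $L$ has exactly one key of each time $1,\dots,T$. Every edge either joins equal times, or joins a key of time $\tau+1$ to a coordinate of time $\tau$. The final class has time $T$.

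**Step 3: a staged experiment.** We define an artificial experiment with stages $\tau=0,\dots,T$. In stage $\tau$, the keys of time $\tau+1$ are *current*. The set $P_\tau$ of *open* coordinates consists of the current keys and all hidden coordinates of time at most $\tau$. Features are drawn with density $1+f_{P_\tau}$.

Each stage has a clock that starts at zero. An observation advances it by
$$\sum_{\kappa\text{ current}}\ \sum_{j\ne\kappa}I(\kappa,j).$$
The stage ends after the observation that brings the clock to at least $H=k/\epsilon^2$. By (8) and (5), the clock never exceeds $H+C2^Lk\le2H$.

Positions may be drawn at the moment they are opened. Hence, given the history and the open positions, the closed positions are independent and uniform.

Let $J=p/(Z^{C_1}\epsilon^2)$, so that the total cost is $n\le TJ/4$.

**Step 4: the last stage is rarely reached.** Call a stage *short* if it ends with cost at most $J$. Condition on the history at the start of stage $\tau$, and on the set $P$ of positions of time at most $\tau$. Consider the subsequent observations of cumulative cost at most $J$. We compare their law under the fixed density $1+f_{P_\tau}$ with their law under $1+f_P$.

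Under $1+f_P$, the current keys are independent of the observations. Their homes are disjoint and have size $\gtrsim p$. By the second bound in (8), the expected clock is $\lesssim kJ/p$. So the clock reaches $H$ with probability $\lesssim\epsilon^2J/p$.

At most $3\cdot2^L$ edges meet current keys, and each has $q_e\lesssim\epsilon$. By the first bound in (8), each has $\mathbb EI(e)\lesssim s/p$ for an observation of cost $s$. By (13) and the chain rule, the divergence between the two joint laws of keys and observations is $\lesssim\epsilon^2J/p$.

Choose $C_1$ so that the probability above is at most $1/4$ and the divergence is at most $1/8$. By Pinsker's inequality, each stage is short with conditional probability at most $1/2$.

Reaching stage $T$ within cost $TJ/4$ requires at least $3T/4$ short stages. By the Azuma–Hoeffding inequality, this has probability at most $e^{-T/8}<0.1$. If stage $T$ is not reached, the final class remains closed, and the algorithm names one of its hidden coordinates with probability at most $1/N_0\le0.1$. Its success probability in the staged experiment is therefore at most $0.2$.

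**Step 5: the staged experiment is close to the real one.** Apply (13) with $P=P_\tau$ and with $P'$ the set of all hidden coordinates. By Step 2, an edge with a closed endpoint is of one of two kinds.

*Both endpoints are closed.* Let their homes have sizes $N$ and $N'$. We claim that
$$q_e^2/(NN')\lesssim(T\epsilon/p)^2 .$$
For an edge inside a class of depth $j$, this follows from $q_e\lesssim\epsilon m^{L-j}$ and $N_j\gtrsim p/m^j$. For any other edge, it follows from $q_e\lesssim\epsilon$ and $N,N'\gtrsim p/T$. The singleton homes do not occur here, because they have time zero.

Any two homes are joined by at most two edges. By (8), these edges contribute $\lesssim(T\epsilon/p)^2ks$ to (13) for an observation of cost $s$. Since $n\le Tp/\epsilon^2$, their total contribution is $\lesssim T^3k/p$.

*One endpoint is a current key $\kappa$.* Then $q_e\lesssim\epsilon$ and $\mathbb EI(e)\lesssim(T/p)\sum_{j\ne\kappa}I(\kappa,j)$. Each key has three edges, and the clock stays below $2H$. Over $T$ stages, these edges contribute $\lesssim T\epsilon^2(T/p)H=T^2k/p$.

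By the chain rule, the joint law of positions and observations in the staged experiment has divergence $\lesssim T^3/B$ from the real one. By (5), this is at most $0.02$ when $C_0$ is large. Pinsker's inequality bounds the total variation distance by $0.1$, which proves the lemma. ∎

### H. Proof of Theorem 2

*Large $\rho$.* Let $L=\lfloor\sqrt{\log\rho}\rfloor$, and let $m$ be the largest integer with $m^L(m2^L)^{C_0}\le\rho$. If $\rho$ exceeds an absolute constant, then $m\ge2$ and (5) holds. Also $Z\le2^L\rho^{1/L}\le e^{C\sqrt{\log\rho}}$. The maximality of $m$, together with $m+1\le2m$, gives $T\gtrsim\rho$.

Two keys coincide with probability $\lesssim T^2/p$, which is at most $0.1$ by (5). Given the output of an algorithm, name its first nonzero coordinate in the final class, if there is one. By Lemmas 3, 4 and 6, an algorithm of cost at most $pT/(4Z^{C_1}\epsilon^2)$ returns an $\epsilon$-stationary point with probability at most $0.4$, on average over the positions. This proves the bound for large $\rho$.

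*The bound $p/(C\epsilon^2)$.* This bound also covers the remaining, bounded values of $\rho$. Take $c=\lambda=0$ and $q=20\epsilon$, and let $j$ be uniform on $\{2,\dots,p\}$. With probability $1/2$, the example is $(\mathbf e_1,1)$. Otherwise $\mathbf a\in\{\pm1\}^p$ has density $1-qa_1a_j$, and $y\sim\mathcal N(0,1)$ is independent of it. Then
$$F(\mathbf x)=\tfrac12(x_1-1)^2+\tfrac12\|\mathbf x\|_2^2-qx_1x_j+\tfrac12 .$$

Let $\mathbf x$ satisfy (2). If $x_i\ne0$ for some $i\notin\{1,j\}$, then $\Lambda\le\epsilon$. Otherwise (2) gives $|x_1|\le0.61$ and $|x_j|\le0.21$, so $\Lambda=0$. In both cases $\|\nabla F\|_\infty\le2\epsilon$. Hence $x_1\ge0.39$, $x_j>5\epsilon$, and $|x_i|\le2\epsilon$ for all other $i$. Thus $\mathbf x$ identifies $j$.

By (12), (8) and the chain rule, the experiment with $q=0$ has average divergence at most $C\epsilon^2n/p$ from this one after total cost $n$. When $q=0$, the index $j$ is guessed with probability at most $1/2$. By Pinsker's inequality, success probability $2/3$ requires $n\ge p/(C\epsilon^2)$. ∎
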